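\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PISA}{\mathsf{PISA}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Comparing Neural Representations from Weights\\ in a Width-Independent Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The similarity of two neural representations is normally measured by running both networks on a probe set. Recent work predicts it from the weights instead, which raises the question of whether weights offer an advantage that no use of activations can match. In this paper, we prove that they do. Suppose that a known generator produces the inputs from Gaussian noise, and that the Jacobians of the two layers with respect to this noise have bounded fourth moment in operator norm. Then their Procrustes similarity per neuron can be estimated to error $\eps$ with $O(\eps^{-2}\log^2(1/\eps))$ forward and backward passes, for every width, depth and architecture. This is optimal up to logarithms, and the same upper bound holds for regularized CCA, GULP and ridge stitching. In contrast, any method that sees only activations needs $p^{1-O(\eps)}$ probes at width $p$, even if it chooses them adaptively. We also show that the loss of a stitching adapter, trained for any fixed time by population gradient flow through a smooth nonlinear receiver, can be predicted with a width-independent number of passes. Stitching candidates can therefore be selected with a regret guarantee that does not assume any link between similarity and stitching performance.
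\end{abstract}

\section{Introduction}

Deciding which layers of two trained networks correspond is a basic step in studying what networks learn \citep{raghu,kornblith,williams} and in reusing their parts \citep{lenc,bansal}. Many of the criteria used for this purpose, including Procrustes distance, CCA and GULP \citep{gulp}, are functions of the joint covariance of the two layers. They are estimated from activations, and each probe input contributes a matrix of rank one. Wide layers are therefore expensive twice over: each evaluation costs more, and more evaluations are needed \citep{pospisil,groger}.

\citet{lin} propose to predict these scores from the parameterized computation upstream of each layer, which they call a \emph{site}. Their graph metanetwork has a fixed size and performs well across models of varying width and depth. Their retrieval guarantee assumes that the predictions are accurate, and their stitching guarantee also assumes that similarity tracks stitching risk. It remains open whether a cheap and accurate predictor exists at large width, and whether it could do anything that a few well-chosen probes cannot. We therefore ask:

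\begin{tcolorbox}
\textit{Can the weights of two nonlinear networks reveal how their representations are related at an asymptotically lower cost than their activations can?}
\end{tcolorbox}

In this paper, we show that they can, and that the gap is nearly as large as possible. Access to the weights allows backpropagation. By a classical Gaussian identity, the covariance of two sites is exactly the mean of a product of two Jacobians, taken at a pair of correlated inputs. An outer product of activations has rank one and norm of order $p$. The Jacobian product has bounded norm and can have full rank, and two passes apply it to a vector. We can thus compute with the population covariance without ever estimating its entries.

We develop this observation into \emph{Pass-based Inference of Site Alignment} ($\PISA$), a family of randomized estimators. \textit{(i)} The joint estimator sends a vector back and forth between two networks. \textit{(ii)} The independent estimator gives each site a reusable embedding of fixed dimension. \textit{(iii)} The stitching estimator represents an adapter during training as a short sum of derivative products, so that its matrix is never formed.

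\textbf{Our contributions} are as follows:
\textit{(i)} we estimate a general class of covariance-based scores with $\widetilde O(\eps^{-2})$ passes, independently of the width,
\textit{(ii)} we show that activations require $p^{1-O(\eps)}$ probes for Procrustes similarity, while $O(p/\eps^2)$ always suffice,
\textit{(iii)} we show that our dependence on $\eps$ is nearly optimal, that a polynomial advantage survives outlying singular values, and that some assumption on the data is necessary, and
\textit{(iv)} we predict the outcome of adapter training with a width-independent number of passes.

\section{Related work}

Our results connect the statistics of representation comparison with computation on network parameters. App.~\ref{app:related} gives the origins of the mathematical tools.

\textbf{Estimating similarity from activations.}
\citet{pospisil} exhibit representations for which the plug-in Procrustes estimator from $n$ probes has error of order $\sqrt{p/n}$. They propose an alternative based on the moment estimators of \citet{kv17}, whose sample bounds are sublinear but still polynomial in the dimension. \citet{groger} show that width confounds spectral scores at a fixed sample size. \citet{xiong} obtain dimension-free bounds for an unnormalized kernel distance, and leave a comparable analysis of Procrustes distance to future work. We keep the standard scores and remove the dependence on width by changing how the networks are accessed.

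\textbf{Comparing networks through their parameters.}
Besides the learned predictor of \citet{lin}, there are analytic comparisons for networks whose filters share a decomposition \citep{chen}, and data-free comparisons built on approximate average Jacobians \citep{footprints}. \citet{yavari} use Jacobian-vector products to define a new similarity of local sensitivities. For a linear layer, our problem reduces to standard spectral-sum estimation \citep{musco}. To our knowledge, no earlier method estimates the population Procrustes, CCA or GULP score of general nonlinear networks with a width-independent number of evaluations.

\section{Pass-based Inference of Site Alignment}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The constant $C$ may change from line to line and never depends on a dimension.

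\subsection{Problem formulation}

Inputs have the form $x=\Gamma(z)$, where $z\sim N(0,I_d)$ and the generator $\Gamma$ is known. Examples are Gaussian data and the outputs of a GAN, a flow or a deterministic diffusion sampler. The generator stands for the knowledge of the data that a metanetwork would acquire in training. A site $u$ with representation map $r_u$ defines a function $h_u=r_u\circ\Gamma:\R^d\to\R^{p_u}$. We assume that $h_u$ is locally Lipschitz, and write $J_u(z)$ for its Jacobian and $\bar h_u=h_u-\E h_u$. The \emph{sensitivity} of a site and the covariance of two sites are
\[
L_u=\bigl(\E\|J_u(z)\|^4\bigr)^{1/4},\qquad \Sigma_{uv}=\E\,\bar h_u(z)\bar h_v(z)^\top .
\]
The sensitivity is at most the Lipschitz constant and can be much smaller. We assume that an upper bound on it is known and rescale so that $L_u\le1$. Our running example is the Procrustes similarity per neuron, $s_{\rm P}=\|\Sigma_{uv}\|_*/p$, for sites of width $p$. App.~\ref{app:measures} defines the other scores.

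We compare two kinds of access, both adaptive and both with full knowledge of $\Gamma$. A \emph{probe} returns the activations of the sites at a chosen input. A \emph{pass} returns $h_u(z)$, $J_u(z)a$ and $J_u(z)^\top b$ for a chosen site and chosen $z,a,b$. Given the weights, automatic differentiation performs a pass at a constant multiple of the cost of evaluating $h_u$ \citep{griewank}. At a kink of a piecewise-linear map, a pass uses one adjacent linear piece, fixed in advance.

\subsection{Sampling the covariance of a representation}

Draw $z,\tilde z\sim N(0,I_d)$ and $\rho$ uniform on $[0,1]$, all independent, and set $z'=\rho z+\sqrt{1-\rho^2}\,\tilde z$. Then
\begin{equation}\label{eq:cov}
\Sigma_{uv}=\E\bigl[J_u(z)J_v(z')^\top\bigr].
\end{equation}
This identity involves no linearization. It needs both points: taking $z'=z$ would multiply the contribution of each Hermite degree by that degree.

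\subsection{Pass-based estimators}

\textbf{Joint comparison.} To evaluate a function of a symmetric matrix $A$ built from covariances, we expand it in exponentials $e^{itA}$ and sample a frequency $t$. A product of about $1+t^2$ random factors close to the identity is unbiased for $e^{itA}$ and has bounded second moment. We apply it to a random sign vector to estimate the trace.

\textbf{Independent site embeddings.} For GULP, each site evaluates its own ridge-whitened kernel on shared random inputs, with the whitening carried out by passes. The resulting vectors are compared by Euclidean distance, as in the independent variant of \citet{lin}.

\textbf{Realization by message passing.} If the generator and the sites are fully connected, a pass is a sweep along the forward and reverse edges of the parameter graph, in which each message is a node state times a weight \citep{lim,scalegmn}. Allow exact node updates and fresh random node and global features. Our Procrustes estimator is then a message-passing program with $O(1)$ numbers per node and $\widetilde O(\text{depth}/\eps^2)$ rounds, followed by mean pooling. One program serves all widths, and its running time is linear in the number of weights.

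\subsection{Theoretical properties}

Formal statements and proofs are in App.~\ref{app:theory}. We address three questions: \textit{(i)} How many passes suffice? \textit{(ii)} How many probes are necessary? \textit{(iii)} How far can the rate and the assumptions be improved?

\begin{theorem}[Weights; informal]\label{thm:i-upper}
For sites of sensitivity at most one, $O(\eps^{-2}\log^2(1/\eps))$ passes estimate Procrustes similarity and mean regularized canonical correlation to error $\eps$. For GULP, the ridge stitching residual and squared readout disagreement, $O(\eps^{-2})$ passes suffice. The constants depend only on the ridge parameter.
\end{theorem}

\begin{theorem}[Activations; informal]\label{thm:i-lower}
For each small fixed $\eps$, estimating Procrustes similarity or mean regularized canonical correlation to error $\eps$ requires $\Omega(p^{1-C\eps})$ probes, even for linear sites with Gaussian inputs. For GULP and stitching, the exponent also tends to one as $\eps\to0$.
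\end{theorem}

The formal versions are Thm.~\ref{thm:upper} and Thm.~\ref{thm:lower}. For a linear site, a forward derivative is just another probe. The advantage of the weights therefore depends on the backward direction, which gives a reason to include reverse edges in a site graph.

\begin{proposition}[Scope; informal]\label{prop:i-scope}
The rate $\eps^{-2}$ is optimal for Procrustes similarity up to logarithms. If only the average fourth power of the Jacobian singular values is bounded, $O(p^{1/3}\eps^{-3})$ passes suffice. Without an assumption on the data, $\Omega(p^{1-C\eps})$ passes can be necessary.
\end{proposition}

These claims are proved in Prop.~\ref{prop:outliers} and Prop.~\ref{prop:sharp}.

\section{Search tasks}

\subsection{Layer retrieval}\label{sec:retrieval}

Given a query and $n$ candidates, estimate each score by the median of $O(\log n)$ runs. With probability at least $9/10$, all estimates are then within $\eps$. Choosing the best estimate gives regret at most $2\eps$, as in the retrieval bound of \citet{lin}. Thm.~\ref{thm:i-upper} thus supplies the accuracy that their bound assumes, at $\widetilde O(\eps^{-2}\log n)$ passes per candidate. For GULP, the passes can be made once per site and reused (Prop.~\ref{prop:embedding}).

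\subsection{Stitching candidate selection}

An adapter is usually trained on the task loss through the frozen upper layers of a receiver \citep{bansal}. Its final loss is in general not a function of the covariances. However, its gradient at every moment of training is a covariance, namely that of the backpropagated error and the source activations. Eq.~(\ref{eq:cov}) therefore applies along the whole trajectory.

\begin{theorem}[Trained adapters; informal]\label{thm:i-stitch}
For a Lipschitz source and a smooth, possibly nonconvex loss, the normalized risk of an affine adapter after population gradient flow for time $\tau$ can be predicted to error $\eps$ with $Ce^{C\tau}\eps^{-4}$ passes.
\end{theorem}

The formal version is Thm.~\ref{thm:stitch}. By the argument of Sec.~\ref{sec:retrieval}, we can select a connection whose trained normalized risk is within $2\eps$ of the best in the bank. The corresponding bound of \citet{lin} contains an additional term, the assumed discrepancy between risk and a monotone function of similarity. No such term occurs here.

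\section{Discussion}

We have shown that access to the weights reduces the cost of comparing two representations from nearly $p$ network evaluations to a number that does not depend on $p$. The same holds for predicting the result of adapter training over a fixed time. Our estimators need no reference data, but they do evaluate the networks on generated inputs, and the scores refer to the generator's distribution.

The guarantees are strongest when variance is spread over many directions, which is also when activations are least efficient. For the scale-free Procrustes score, the cost grows nearly quadratically in $\kappa=\max_u L_u^2p/\tr\Sigma_{uu}$. This ratio is large when the spectrum decays quickly, and probing may then be preferable. We have not measured it on trained models, and we do not claim that a trained metanetwork discovers our estimators. It would be useful to settle both points, and to decide whether the dependence on $\tau$ in Thm.~\ref{thm:i-stitch} can be made polynomial.

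\appendix
\section*{Appendices}

\section{Extended related work}\label{app:related}

\textbf{Gaussian identities and derivative information.} Eq.~(\ref{eq:cov}) is classical \citep[see, e.g.,][]{houdre}. We use it as an algorithm for multiplying by an activation covariance. Sobolev training \citep{sobolev} also exploits derivatives to learn from fewer inputs, but it changes the objective, whereas our targets are the ordinary scores and risks.

\textbf{Functions of implicit matrices.} The trace estimator is due to \citet{hutchinson}. \citet{adams} estimate spectral sums from unbiased noisy products using Chebyshev polynomials, with a variance bound that is exponential in the degree. We avoid this growth by adapting an idea from randomized Hamiltonian simulation \citep{campbell,wan}: sample a Fourier frequency $t$ and take about $t^2$ short random steps. Combining deflation with polynomial approximation, as in Prop.~\ref{prop:outliers}, follows \citet{musco}. Representing a matrix by weighted random products goes back to the von Neumann--Ulam scheme \citep{forsythe}. In Thm.~\ref{thm:stitch}, the factors themselves depend on the evolving adapter.

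\textbf{Lower bounds.} Priors with matching moments are a standard tool for nonsmooth functionals \citep{cailow}. Related bounds are known for matrix sketches \citep{lnw}, for explained variance \citep{kv18}, and for matrix access without a transpose \citep{halikias}. Thm.~\ref{thm:lower} belongs to this line of work, and we prove the version needed for the separation directly.

\section{Representation (dis)similarity measures}\label{app:measures}

A \emph{spectral expression} is a fixed formula built from identity matrices and covariances $\Sigma_{uv}$ of finitely many sites. The allowed operations are real linear combinations, products, transposes, and $A\mapsto f(A)$ for symmetric $A$ and a fixed real $f\in C^2(\R)$. For $\lambda>0$, both $R_u=(\Sigma_{uu}+\lambda I)^{-1}$ and $R_u^{1/2}$ are spectral expressions, since the scalar functions extend smoothly from $[0,\infty)$. We pad the two compared sites with zeros to a common width $p$.

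\textbf{Procrustes similarity.} The squared Procrustes distance divided by $p$ is $(\tr\Sigma_{uu}+\tr\Sigma_{vv})/p-2s_{\rm P}$. The scale-free score is $\|\Sigma_{uv}\|_*/(\tr\Sigma_{uu}\tr\Sigma_{vv})^{1/2}$, which lies in $[0,1]$.

\textbf{Mean regularized canonical correlation.} This is $\|R_u^{1/2}\Sigma_{uv}R_v^{1/2}\|_*/p$.

\textbf{GULP and linear CKA.} Let $g_{uv}=\tr(R_u\Sigma_{uv}R_v\Sigma_{vu})/p$. The squared GULP distance per neuron is $s_{\rm G}=g_{uu}+g_{vv}-2g_{uv}$. Linear CKA is a function of three traces of the form $\tr(\Sigma_{uv}\Sigma_{vu})/p$.

\textbf{Ridge stitching residual.} For the adapter $S=\Sigma_{vu}R_u$, this is
\[
\E|S\bar h_u-\bar h_v|^2/p=\tr(S\Sigma_{uu}S^\top-2S\Sigma_{uv}+\Sigma_{vv})/p .
\]

\textbf{Squared readout disagreement.} Let a third site $y$, such as a teacher's logits, provide the targets, and put $W_u=\Sigma_{yu}R_u$. The disagreement $\E|W_u\bar h_u-W_v\bar h_v|^2/p_y$ equals
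\[
\tr(W_u\Sigma_{uu}W_u^\top-2W_u\Sigma_{uv}W_v^\top+W_v\Sigma_{vv}W_v^\top)/p_y .
\]

\section{Theoretical properties}\label{app:theory}

We use the Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E|\nabla f|^2$ and its fourth-moment form $\E(f-\E f)^4\le C\,\E|\nabla f|^4$ \citep{pisier}. Apply them to each row of a fixed matrix $S$, and use Minkowski's inequality for the sum over rows. For a site with $L_u\le1$, this gives
\begin{equation}\label{eq:poincare}
\E|S\bar h_u|^2\le\|S\|_F^2,\qquad \E|S\bar h_u|^4\le C\|S\|_F^4 .
\end{equation}
We write $H_\alpha$ for the orthonormal multivariate Hermite polynomials and $|\alpha|$ for their degree. If $z,z'$ are jointly Gaussian and standard, with cross-covariance $\rho I$, then
\begin{equation}\label{eq:hermite}
\E H_\alpha(z)H_\beta(z')=\rho^{|\alpha|}\,\mathbf 1\{\alpha=\beta\}.
\end{equation}

\subsection{Samplers for covariances and their functions}

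An \emph{$(a,c)$-sampler} for a matrix $A$ is a real random matrix $M$ with two properties. First, $\E M=A$ and $\E\|M\|^2\le a^2$, so that $\|A\|\le a$. Second, once its random seed is drawn, $M$ or $M^\top$ can be applied to any vector with a number of passes that depends only on the seed and has mean at most $c$.

Samplers can be scaled and transposed. Independent samplers for $A_1$ and $A_2$ give an $(a_1+a_2,c_1+c_2)$-sampler for the sum and an $(a_1a_2,c_1+c_2)$-sampler for the product. If $A$ is symmetric, then $(M+M^\top)/2$ is a symmetric $(a,2c)$-sampler.

\begin{lemma}[Covariances]\label{lem:cov}
For sites of finite sensitivity, Eq.~(\ref{eq:cov}) holds, and $J_u(z)J_v(z')^\top$ is an $(L_uL_v,2)$-sampler for $\Sigma_{uv}$.
\end{lemma}

\begin{proof}
Let $f=\sum f_\alpha H_\alpha$ and $g=\sum g_\alpha H_\alpha$ be coordinates of $h_u$ and $h_v$. Their gradients are square integrable, so $\sum|\alpha||f_\alpha g_\alpha|<\infty$. Since $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}$, Eq.~(\ref{eq:hermite}) gives, for fixed $\rho$,
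\[
\E\langle\nabla f(z),\nabla g(z')\rangle=\sum_{\alpha\ne0}|\alpha|\rho^{|\alpha|-1}f_\alpha g_\alpha .
\]
The integral over $\rho\in[0,1]$ is $\sum_{\alpha\ne0}f_\alpha g_\alpha=\Cov(f,g)$. The norm bound follows from Cauchy--Schwarz, and each of the two factors takes one pass.
\end{proof}

\begin{lemma}[Matrix functions]\label{lem:fun}
Let $A$ have a symmetric $(a,c)$-sampler. Suppose that the real function $f$ satisfies $f(x)=\int e^{itx}\nu(dt)$ on $[-a,a]$ for a nonzero complex measure $\nu$, and put
\[
B=\int(1+a|t|)\,|\nu|(dt),\qquad Z=\int(1+a|t|)^{-1}|\nu|(dt).
\]
If $B<\infty$, then $f(A)$ has a $\bigl((e^3ZB)^{1/2},\,16cB/Z\bigr)$-sampler.
\end{lemma}

\begin{proof}
Fix $t$, and let $n=\lceil1+a^2t^2\rceil$ and $\eta=t/n$, so that $a|\eta|\le1/2$. Draw $K\ge2$ with $\Pr\{K=k\}=2^{1-k}$, and independent samples $M_0,M_1,\dots$ for $A$. Define
\[
U=I+i\eta M_0+2^{K-1}\frac{(i\eta)^K}{K!}M_1\cdots M_K .
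\]
Then $\E U=e^{i\eta A}$. Because $M_0$ is real and symmetric, $\|I+i\eta M_0\|^2=1+\eta^2\|M_0\|^2$. The squared norm of the last term has mean at most $\sum_{k\ge2}2^{k-1}(a\eta)^{2k}/(k!)^2\le(a\eta)^4$. Hence $(\E\|U\|^2)^{1/2}\le1+\frac32a^2\eta^2$. The product $V_t$ of $n$ independent copies of $U$ therefore satisfies
\[
\E V_t=e^{itA},\qquad \E\|V_t\|^2\le\exp(3a^2t^2/n)\le e^3 .
\]
Each $U$ uses four samples on average, and each sample acts on a real and an imaginary part. Thus $V_t$ or its transpose costs at most $8cn\le16c(1+a|t|)^2$ passes on average.

Now draw $t$ from the probability measure $|\nu|(dt)/(Z(1+a|t|))$, and return the real part of
\[
Z(1+a|t|)\,\frac{d\nu}{d|\nu|}(t)\,V_t .
\]
Its mean is $f(A)$, its second moment is at most $e^3ZB$, and its mean cost is at most $16cB/Z$.
\end{proof}

\subsection{Score estimation from passes}

\begin{theorem}[Width-independent estimation]\label{thm:upper}
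Fix a spectral expression whose value $A$ is a square matrix, and let $m$ be the size of $A$. There is a constant $C$, depending only on the expression, such that the following hold with probability at least $9/10$, for all sites of sensitivity at most one and all $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] $\tr A/m$ can be estimated to error $\eps$ with $C\eps^{-2}$ passes.
\item[(ii)] $\|A\|_*/m$ can be estimated to error $\eps$ with $C\eps^{-2}\log^2(2/\eps)$ passes.
\end{enumerate}
If $\tr\Sigma_{uu},\tr\Sigma_{vv}\ge p/\kappa$, the scale-free Procrustes score can be estimated to error $\eps$ with $C\kappa^2\eps^{-2}\log^2(2\kappa/\eps)$ passes, where $C$ is absolute.
\end{theorem}

\begin{proof}
We first show by induction that $A$ has an $(a,c)$-sampler, with $a,c\ge1$ depending only on the expression. Lemma~\ref{lem:cov} and the closure rules cover every step except $A'\mapsto f(A')$. For that step, symmetrize the sampler of $A'$, and let $a'$ be its norm bound. Multiply $f$ by a smooth cutoff that equals one on $[-a',a']$. The result is $C^2$ with compact support, so its Fourier transform satisfies $(1+t^2)\hat f\in L^2$. By Cauchy--Schwarz, $\int(1+|t|)|\hat f|<\infty$, and Lemma~\ref{lem:fun} applies.

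\textbf{Traces.} For an independent uniform $\xi\in\{\pm1\}^m$, the variable $\xi^\top M\xi/m$ has mean $\tr A/m$ and second moment at most $a^2$. Average $N=\lceil20a^2/\eps^2\rceil$ copies, and stop if the cost exceeds $20Nc$. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/10$.

\textbf{Nuclear norms.} The dilation $D=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ has a symmetric $(a,2c)$-sampler, and $\tr|D|/(2m)=\|A\|_*/m$. On $[-a,a]$,
\[
|x|=\frac a2-\frac{4a}{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\cos(j\pi x/a)}{j^2}.
\]
Let $f$ keep the terms with $j\le\lceil a/\eps\rceil$. Its uniform error is at most $\eps/2$. Its measure $\nu$ has mass $a/2$ at zero and mass $-2a/(\pi j)^2$ at each retained frequency $\pm j\pi/a$. Thus $a/2\le Z\le a$ and $B\le Ca\log(2a/\eps)$. Apply the trace estimator, at accuracy $\eps/2$, to the sampler that Lemma~\ref{lem:fun} gives for $f(D)$. The number of passes is at most
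\[
C\Bigl(1+\frac{ZB}{\eps^2}\Bigr)\frac{cB}{Z}\le C\,c\,a^2\eps^{-2}\log^2(2a/\eps).
\]

For the last claim, estimate $s_{\rm P}$, $\tr\Sigma_{uu}/p$ and $\tr\Sigma_{vv}/p$ to error $\eps/(10\kappa)$, each by the median of a constant number of runs. The two normalized traces are at least $1/\kappa$ and the score is at most one, so the resulting ratio has error at most $\eps$.
\end{proof}

We next replace the operator-norm assumption by an average over the singular values.

\begin{proposition}[Outlying singular values]\label{prop:outliers}
Suppose only that $\E\|J_wJ_w^\top\|_F^2\le p$ for $w\in\{u,v\}$. If $\eps\in(0,1)$ and $p\ge C\eps^{-3}$, then $Cp^{1/3}\eps^{-3}$ passes estimate $s_{\rm P}$ to error $\eps$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
The sample $M=J_u(z)J_v(z')^\top$ satisfies
\[
\|M\|_F^2\le\|J_u(z)^\top J_u(z)\|_F\,\|J_v(z')^\top J_v(z')\|_F,
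\]
so $\E\|M\|_F^2\le p$. Fix an average $A$ of $N=\lceil1600/\eps^2\rceil$ samples. With probability at least $0.98$,
\[
\|A\|_F\le10\sqrt p,\qquad\|A-\Sigma_{uv}\|_*\le\sqrt p\,\|A-\Sigma_{uv}\|_F\le10p/\sqrt N\le\eps p/4 .
\]
Let $k=\lceil p^{1/3}\rceil$, and let $\Pi$ project onto the range of $A\Omega$ for a Gaussian $p\times2k$ matrix $\Omega$. For $2\le k\le p/2$, \citet[Thm.~10.6]{hmt} show in terms of the singular values $\sigma_j$ of $A$ that
\[
\E_\Omega\|(I-\Pi)A\|\le\Bigl(1+\sqrt{\tfrac k{k-1}}\Bigr)\sigma_{k+1}+\frac{e\sqrt{2k}}k\Bigl(\sum_{j>k}\sigma_j^2\Bigr)^{1/2}.
\]
The right side is at most $7\|A\|_F/\sqrt k$. So with conditional probability at least $0.99$, we have $\|(I-\Pi)A\|\le a:=7000p^{1/3}$. Also, $\|\Pi A\|_*\le\sqrt{2k}\,\|A\|_F\le\eps p/4$.

By Jackson's theorem, some polynomial $g$ of degree $O(a/\eps)$ is within $\eps/4$ of $|x|$ on $[-a,a]$. Let $D$ be the dilation of $(I-\Pi)A$, and output $\xi^\top g(D)\xi/(2p)$ for one uniform sign vector $\xi$. Its conditional mean is within $3\eps/4$ of $s_{\rm P}$. Its variance is at most $\|g(D)\|_F^2/(2p^2)\le C/p$, so it is within $\eps/4$ of that mean with probability at least $0.99$. We used $O(k+a/\eps)$ products with $A$ or $A^\top$, each costing $2N$ passes.
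\end{proof}

\begin{proposition}[Reusable embeddings]\label{prop:embedding}
Fix $\lambda>0$. Using shared randomness, each site of sensitivity at most one can be mapped to a vector $\zeta_u$ of dimension $O(\eps^{-2})$, with $O(\eps^{-4})$ expected passes through that site alone. For each pair, $|\zeta_u-\zeta_v|^2$ is within $\eps$ of $s_{\rm G}$ with probability at least $9/10$. The constants depend only on $\lambda$.
\end{proposition}

\begin{proof}
For shared independent latents $z_1,\dots,z_4$, put
\[
d_u=\frac{h_u(z_1)-h_u(z_2)}{\sqrt2},\qquad d_u'=\frac{h_u(z_3)-h_u(z_4)}{\sqrt2},\qquad Y_u=\frac{d_u^\top R_ud_u'}{\sqrt p}.
\]
Then $\E Y_uY_v=g_{uv}$, so $\E(Y_u-Y_v)^2=s_{\rm G}$. Two applications of Eq.~(\ref{eq:poincare}) give $\E Y_u^4\le C\|R_u\|_F^4/p^2\le C\lambda^{-4}$. Let $\zeta_u^\circ$ list $N$ independent copies of $Y_u/\sqrt N$. Then $|\zeta_u^\circ-\zeta_v^\circ|^2$ has mean $s_{\rm G}=O(1)$ and variance $O(1/N)$.

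Define $\zeta_u$ by replacing $R_u$ with an independent average $\hat R_u$ of $N$ draws from its $(a,c)$-sampler. Since $\E\|\hat R_u-R_u\|_F^2\le pa^2/N$ and $\Sigma_{uu}\preceq I$, we get $\E|\zeta_u-\zeta_u^\circ|^2\le a^2/N$. Taking $N=\lceil C\eps^{-2}\rceil$ proves the claim, at an expected cost of $O(N^2)$ passes.
\end{proof}

\subsection{Lower bounds}

For $\rho\in[-1,1]^p$ and orthogonal matrices $O_1,O_2$, consider the joint covariance
\[
\Sigma_\rho=\frac13\begin{pmatrix}I&O_1\diag(\rho)O_2^\top\\O_2\diag(\rho)O_1^\top&I\end{pmatrix}.
\]
A score has \emph{profile} $\varphi\in C[-1,1]$ if two conditions hold. It is a function of the joint covariance that is Lipschitz in operator norm on $\{0\preceq\Sigma\preceq I\}$, uniformly in $p$. And its value at $\Sigma_\rho$ is $p^{-1}\sum_i\varphi(\rho_i)$. Let $E_k(\varphi)$ be the uniform distance on $[-1,1]$ from $\varphi$ to the polynomials of degree less than $2k$.

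\begin{theorem}[Probe complexity]\label{thm:lower}
Let a score have profile $\varphi$, and let $k\ge2$ and $0<\eps<E_k(\varphi)$. There are $c,C>0$ such that the following holds for all large $p$ and $d=\lceil Cp\rceil$. Take $\Gamma$ to be the identity. Any randomized adaptive algorithm that estimates the score to error $\eps$ with probability at least $2/3$, for all linear sites $(h_u,h_v)(z)=Wz$ with $W\in\R^{2p\times d}$ and $\|W\|\le1$, needs at least $cp^{1-1/k}$ probes.
\end{theorem}

\begin{proof}
\textbf{Two priors.} By the Hahn--Banach theorem, some signed measure of total variation one annihilates the polynomials of degree less than $2k$ and integrates $\varphi$ to $E_k(\varphi)$. Double its positive and negative parts, and dilate them by a factor slightly below one. This gives probability measures $\mu_1,\mu_0$ with compact support in $(-1,1)$ and equal moments below degree $2k$. The means $\varphi_s=\int\varphi\,d\mu_s$ satisfy $\varphi_1-\varphi_0=2\eps+4\gamma$ for some $\gamma>0$.

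Fix a small $\eta>0$ and let $q=\lceil\eta p\rceil$. Under prior $s\in\{0,1\}$, draw $\rho_1,\dots,\rho_{p-q+1}$ independently from $\mu_s$, and set the last $q-1$ correlations to zero. Draw independent Haar matrices $O_1,O_2$. Let $W=\Sigma_\rho^{1/2}\Xi/\sqrt d$, where $\Xi$ is a standard Gaussian $2p\times d$ matrix. If $d/p$ is a large enough constant, then $\|WW^\top-\Sigma_\rho\|\le\eta$ with probability tending to one. Note that $\|\Sigma_\rho\|\le2/3$. By the law of large numbers, for small $\eta$ and large $p$, it holds with probability at least $0.98$ that $\|W\|\le1$ and the score is within $\gamma$ of $\varphi_s$. The output of the algorithm therefore exceeds $(\varphi_0+\varphi_1)/2$ with probability above $0.65$ under prior $1$ and below $0.35$ under prior $0$.

\textbf{Removing adaptivity.} Suppose the algorithm makes $m\le q/4$ probes. By linearity, we may assume that they are orthonormal. Given the past and $\Sigma_\rho$, the image under $\Xi$ of each new probe is standard Gaussian. So the responses are $m$ independent draws from $N(0,\Sigma_\rho/d)$, whatever the coins of the algorithm. Up to scale they form $(O_1X,O_2Y)$, where $X,Y\in\R^{p\times m}$ have independent pairs of standard Gaussian rows $(x_i,y_i)$ with cross-covariance $\rho_iI$. It suffices to bound the total variation distance between the two laws of $(O_1X,O_2Y)$ by $0.1$.

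\textbf{Changing one correlation.} We switch the laws of the $\rho_i$ from $\mu_0$ to $\mu_1$ one at a time. At step $i$, stack $x_i$ on the last $q-1$ rows of $X$ and multiply on the left by a $q\times q$ Haar matrix, obtaining $G$. Form $G'$ from $Y$ in the same way, with an independent rotation. Since $O_1$ and $O_2$ absorb these rotations, $(O_1X,O_2Y)$ can be generated from $(G,G')$ by a procedure that is the same on both sides of the step.

Let $a,b\in\R^q$ be the first columns of the two rotations, so that $G^\top a=x_i$ and $G'^\top b=y_i$. By Mehler's formula, when $\rho_i\sim\mu_s$, the density of $(G,G')$ with respect to the standard Gaussian measure is
\[
f_s=\E_{\rho\sim\mu_s}\E_{a,b}\sum_{\alpha\in\mathbb N^m}\rho^{|\alpha|}H_\alpha(G^\top a)H_\alpha(G'^\top b).
\]
The series converges in $L^2$ because $|\rho|$ is bounded away from one. Let $\Delta_n$ be the difference of the $n$th moments of $\mu_1$ and $\mu_0$, and let $a'$ be an independent copy of $a$. Eq.~(\ref{eq:hermite}) gives
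\[
\|f_1-f_0\|_{L^2}^2=\sum_{n\ge2k}\Delta_n^2\binom{m+n-1}{n}\bigl(\E\langle a,a'\rangle^n\bigr)^2 .
\]
The odd terms vanish, and $|\Delta_{2j}|\le1$. With $(x)_j$ denoting the rising factorial,
\[
\E\langle a,a'\rangle^{2j}=\frac{(1/2)_j}{(q/2)_j},\qquad
\binom{m+2j-1}{2j}=\frac{(m/2)_j\,((m+1)/2)_j}{(1/2)_j\,j!}.
\]
Thus the term $n=2j$ is at most $t_j^2$, where $t_j=(x)_j/(y)_j$ with $x=(m+1)/2$ and $y=q/2$. Summing the identity $(y-x-1)t_j=(y+j-1)t_j-(y+j)t_{j+1}$ shows that, for large $q$,
\[
\|f_1-f_0\|_{L^2}\le\sum_{j\ge k}t_j\le\frac{y+k-1}{y-x-1}\,t_k\le4\Bigl(\frac{m+2k+1}{q}\Bigr)^k .
\]
There are at most $p$ steps, so the total variation distance is at most $2p((m+2k+1)/q)^k$. This is below $0.1$ when $m\le cp^{1-1/k}$, with $c$ small and $p$ large.
\end{proof}

\textbf{Profiles of the scores.} The Lipschitz condition holds for normalized traces and nuclear norms of spectral expressions. This follows by induction from the Fourier representation above and the bound $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$. Procrustes similarity has profile $|\rho|/3$, and mean regularized canonical correlation has profile $|\rho|/(1+3\lambda)$. \citet{bernstein} proved that $E_k(|\cdot|)\ge c/k$, so $k$ can be taken of order $1/\eps$. This gives the bound $\Omega(p^{1-C\eps})$.

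For the other scores, use the stacked site $(h_u,h_v)$, whose covariance $\Sigma_\rho$ has eigenvalues $(1\pm\rho_i)/3$. Its GULP score against the zero site is the average of $x^2/(x+\lambda)^2$ over these eigenvalues. Its ridge residual when stitched to itself is the average of $\lambda^2x/(x+\lambda)^2$. Both profiles are rational functions with poles at $\pm(1+3\lambda)$, so $E_k>0$ for every $k$. This completes the proof of Thm.~\ref{thm:i-lower}.

Conversely, by Eq.~(\ref{eq:poincare}), an average of $n$ copies of $d_ud_v^\top$ estimates $\Sigma_{uv}$ with Frobenius error $O(p/\sqrt n)$. Hence $O(p/\eps^2)$ probes always suffice for $s_{\rm P}$.

\begin{proposition}[Limits of passes]\label{prop:sharp}
For small $\eps$, consider estimating $s_{\rm P}$ to error $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item[(i)] This requires $\Omega(\eps^{-2}/\log^4(1/\eps))$ passes, even for $1$-Lipschitz sites of width one with Gaussian inputs.
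\item[(ii)] For fixed $\eps$ and large $p$, there is an input distribution with covariance at most $I$ under which $\Omega(p^{1-C\eps})$ passes through $r_u,r_v$ are required, even when these maps are $\sqrt2$-Lipschitz.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $d=\lceil2\log_2(1/\eps)\rceil$ and $b(z)=\min_i|z_i|$. A union bound gives $\Pr\{b\ge1/(2d)\}\ge1/2$, so $\E b^2\ge1/(8d^2)$. For a table $\sigma:\{\pm1\}^d\to\{\pm1\}$, define
\[
h_u(z)=b(z)\sgn z_1,\qquad h_v(z)=h_u(z)\,\sigma(\sgn z).
\]
Both maps are piecewise linear and $1$-Lipschitz, since $b$ vanishes between orthants. We have $s_{\rm P}=|\bar\sigma|\,\E b^2$, where $\bar\sigma$ is the average of the table. Draw its entries independently, with mean either $0$ or $\beta=40d^2\eps$. By Chebyshev's inequality, $\bar\sigma$ is within $\beta/4$ of this mean with probability at least $0.99$. The two cases then differ in $s_{\rm P}$ by at least $\beta/(16d^2)>2\eps$. A pass reveals at most one entry, and distinguishing the two means takes $\Omega(\beta^{-2})$ entries.

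(ii) Take $W$ and $d$ from the proof of Thm.~\ref{thm:lower}, and let $x$ be uniform on $\{\sqrt d\,e_j\}_{j\le d}$. Define
\[
\psi_j(x)=\bigl(x_j-\max_{i\ne j}(x_i)_+\bigr)_+,\qquad (r_u,r_v)(x)=W\psi(x).
\]
On each linear piece, $\psi$ has at most one nonzero coordinate, whose gradient has norm at most $\sqrt2$. So $\psi$ is $\sqrt2$-Lipschitz, and a pass reveals at most one column of $W$. These columns are independent draws from $N(0,\Sigma_\rho/d)$. Since $\psi$ fixes the data points, the joint covariance is $W(I-\mathbf 1\mathbf 1^\top/d)W^\top$. When $\|W\|\le1$, this changes $s_{\rm P}$ by at most $1/p$. The proof of Thm.~\ref{thm:lower} therefore applies.
\end{proof}

\subsection{Adapter training and stitching}

Let $h:\R^d\to\R^p$ be a $1$-Lipschitz source site with Jacobian $J$. Let $\ell(w,z)$ be the loss on the example with latent $z$ when the receiver is fed $w\in\R^{p'}$. We assume that $\delta=\nabla_w\ell$ is $C^1$ and that, for some loss scale $\Lambda>0$,
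\begin{equation}\label{eq:loss}
\|\partial_w\delta\|\le1,\qquad\|\partial_z\delta\|_F^2\le\Lambda,\qquad\E|\delta(0,z)|^4\le\Lambda^2,\qquad\E\,\ell(0,z)^2\le\Lambda^2 .
\end{equation}
A pass through the loss returns $\ell$, $\delta$, and the products of $\partial_w\delta$ and $\partial_z\delta$ with chosen vectors. Automatic differentiation again provides these at constant overhead.

The squared error against a centered $1$-Lipschitz site satisfies Eq.~(\ref{eq:loss}) with $\Lambda=O(p')$, which is the size of the loss itself. Cross-entropy with a fixed number of classes and $C^1$ Lipschitz soft labels satisfies it with $\Lambda=O(1)$, after rescaling $\ell$ by a constant. For this it suffices that the receiver has bounded depth, spectral norms and logits at zero, and $C^2$ activations with bounded first and second derivatives.

An adapter is a pair $\theta=(S,b)$, with norm $|\theta|^2=\|S\|_F^2+|b|^2$. Its output and risk are
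\[
w_\theta(z)=S\bar h(z)+b,\qquad\cR(\theta)=\E\,\ell(w_\theta(z),z).
\]
Training follows the flow $\dot\theta=-\nabla\cR(\theta)$ from $\theta(0)=0$.

\begin{theorem}[Predicting a trained adapter]\label{thm:stitch}
There is an absolute constant $C$ with the following property. Under Eq.~(\ref{eq:loss}), for all $\tau>0$ and $\eps\in(0,1)$, the risk $\cR(\theta(\tau))$ can be estimated to error $\eps\Lambda$, with probability at least $9/10$, using $Ce^{C\tau}\eps^{-4}$ passes.
\end{theorem}

\begin{proof}
Replacing $\ell(w,z)$ by $\ell(\sqrt\Lambda\,w,z)/\Lambda$ divides the trajectory by $\sqrt\Lambda$ and the risk by $\Lambda$, so we take $\Lambda=1$. We write $C_\tau$ for any quantity bounded by $Ce^{C\tau}$.

\textbf{The gradient.} By Eq.~(\ref{eq:poincare}), $\theta\mapsto w_\theta$ is a linear contraction into $L^2$. The gradient $\nabla\cR(\theta)$ is its adjoint applied to $\delta(w_\theta(\cdot),\cdot)$. Hence $\nabla\cR$ is $1$-Lipschitz and $|\nabla\cR(0)|\le1$, and so $|\nabla\cR(\theta(s))|\le e^s$. We have $\nabla_b\cR=\E\delta$. Lemma~\ref{lem:cov}, applied to $h$ and the Lipschitz map $z\mapsto\delta(w_\theta(z),z)$, gives
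\begin{equation}\label{eq:grad}
\nabla_S\cR(\theta)=\E\bigl[\delta\,\bar h^\top\bigr]=\E\bigl[\bigl(\partial_z\delta+\partial_w\delta\,S\,J(z)\bigr)J(z')^\top\bigr],
\end{equation}
where $\delta$ and its derivatives are evaluated at $(w_\theta(z),z)$.

\textbf{The algorithm.} Fix an integer $T\ge1$. Let $\eta=\tau/T$, $\omega_0=1$ and $\omega_j=\eta(1+\eta)^{j-1}$ for $j\ge1$, so that $\sum_{j=0}^t\omega_j=(1+\eta)^t$. We maintain $\theta_t=(S_t,b_t)$, starting from zero. The vector $b_t$ is stored explicitly, and $S_t=\sum_{j=1}^t\omega_jP_j$, where each $P_j$ is stored as a list of factors. Step $t=0,\dots,T-1$ is as follows.
\begin{enumerate}
\item Let $\hat\mu$ be the average of $h$ over $T$ fresh latents. Draw a fresh pair $(z,z')$ as in Eq.~(\ref{eq:cov}), and compute and store $w=S_t(h(z)-\hat\mu)+b_t$.
\item Independently draw $i\in\{0,\dots,t\}$ with probability $\omega_i/(1+\eta)^t$. Set $b_{t+1}=b_t-\eta\,\delta(w,z)$ and
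\[
P_{t+1}=\begin{cases}-\partial_z\delta(w,z)\,J(z')^\top,&i=0,\\ -\partial_w\delta(w,z)\,P_i\,J(z)J(z')^\top,&i\ge1.\end{cases}
\]
\end{enumerate}
Finally, draw one more $\hat\mu$, and output the average of $\ell(S_T(h(z)-\hat\mu)+b_T,z)$ over $T$ fresh latents.

\textbf{Tracking the flow.} By induction, $\|P_j\|_F\le1$, and so $\|S_t\|_F\le e^\tau$. At step $t$ we have $w=w_{\tilde\theta_t}(z)$, where $\tilde\theta_t=(S_t,\,b_t+S_t(\E h-\hat\mu))$. Define $\tilde\theta_T$ in the same way from the last $\hat\mu$. Since $\hat\mu$ is fresh, Eq.~(\ref{eq:poincare}) gives
\begin{equation}\label{eq:center}
\|\tilde\theta_t-\theta_t\|_{L^2}\le e^\tau/\sqrt T .
\end{equation}
The mean of $\omega_{t+1}P_{t+1}$ over $i$ is $-\eta(\partial_z\delta+\partial_w\delta\,S_tJ(z))J(z')^\top$. By Eq.~(\ref{eq:grad}), we can therefore write
\[
\theta_{t+1}=\theta_t-\eta\nabla\cR(\tilde\theta_t)+\eta\xi_t ,
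\]
where $\xi_t$ has mean zero given the past and the current $\hat\mu$.

Next, $\|\delta(w,z)\|_{L^2}\le1+\|\tilde\theta_t\|_{L^2}\le3e^\tau+\|b_t\|_{L^2}$. This gives $\|b_{t+1}\|_{L^2}\le(1+\eta)\|b_t\|_{L^2}+3\eta e^\tau$, and hence $\|b_t\|_{L^2}\le3e^{2\tau}$. Together with $\omega_{t+1}\le\eta e^\tau$, it follows that $\|\xi_t\|_{L^2}\le C_\tau$. The $\xi_t$ are orthogonal, and one Euler step of the exact flow has error at most $\eta^2e^\tau$. Thus $e_t=\|\theta_t-\theta(t\eta)\|_{L^2}$ satisfies
\[
e_t\le\eta\sum_{s<t}e_s+\frac{\tau e^\tau}{\sqrt T}+\eta\sqrt T\,C_\tau+T\eta^2e^\tau\le\eta\sum_{s<t}e_s+\frac{C_\tau}{\sqrt T}.
\]
The discrete Gr\"onwall inequality and Eq.~(\ref{eq:center}) show that $\Delta=\tilde\theta_T-\theta(\tau)$ has $\|\Delta\|_{L^2}\le C_\tau/\sqrt T$.

\textbf{The output.} By smoothness,
\[
\E|\cR(\tilde\theta_T)-\cR(\theta(\tau))|\le e^\tau\,\E|\Delta|+\tfrac12\E|\Delta|^2\le C_\tau/\sqrt T .
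\]
Moreover, $|\ell(w,z)|\le|\ell(0,z)|+\frac12|\delta(0,z)|^2+|w|^2$. By Eqs.~(\ref{eq:poincare}) and (\ref{eq:loss}), given $\tilde\theta_T$, each term of the final average has mean $\cR(\tilde\theta_T)$ and $L^2$ norm at most $C(1+|\tilde\theta_T|^2)$. The expected absolute error of the output is therefore at most $C_\tau/\sqrt T$. A suitable $T\le C_\tau\eps^{-2}$ makes it at most $\eps/20$.

\textbf{The cost.} Give $P_{t+1}$ length one if $i=0$, and one more than the length of $P_i$ otherwise. All evaluation points are stored, so applying a product to a vector takes at most three passes per unit of length. Let $l_j$ be the expected length of $P_j$, and let $Q_t=\sum_{j=1}^t\omega_jl_j$. Then
\[
l_{t+1}=1+\frac{Q_t}{(1+\eta)^t},\qquad Q_{t+1}=(1+\eta)Q_t+\eta(1+\eta)^t .
\]
Hence $Q_t=t\eta(1+\eta)^{t-1}$ and $l_j\le1+\tau$ for all $j\le T$. The algorithm applies an adapter $2T$ times, at an expected cost of at most $3T(1+\tau)$ passes each. The means $\hat\mu$ and the remaining evaluations take $O(T^2)$ passes. The expected total is thus at most $C_\tau\eps^{-4}$. Stop at twenty times this bound. Markov's inequality, applied to the error and to the cost, gives success probability at least $9/10$.
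\end{proof}

Activations cannot match this guarantee either. Stitch the stacked site of Thm.~\ref{thm:lower} to itself with $\ell(w,z)=\frac12|w-h(z)|^2$, which satisfies Eq.~(\ref{eq:loss}) with $\Lambda=4p$. If $\Sigma$ is its covariance, the flow gives $S(\tau)=I-e^{-\tau\Sigma}$ and $\cR(\theta(\tau))=\frac12\tr(\Sigma e^{-2\tau\Sigma})$. The normalized risk has a profile proportional to $\cosh(2\tau\rho/3)-\rho\sinh(2\tau\rho/3)$, which is not a polynomial. For every $\tau>0$ and $k\ge2$, predicting it to a small enough constant error therefore takes $\Omega(p^{1-1/k})$ probes.

\end{document}
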